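\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\Var}{{\mathbf{var}}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\Nul}{{\mathcal N}}
\newcommand{\Er}{{\mathcal E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\KL}{KL}
\numberwithin{equation}{section}

\title{Optimal Windowing for the Minimum Error Entropy Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurate the minimum error entropy (MEE) algorithm based on R\'enyi's entropy of order $2$ can be when its windowing function is chosen in the best possible way. For regression with independent noise and a finite dimensional hypothesis space, we find the optimal asymptotic error constant. It is the reciprocal of a Fisher type information determined by the phase of the characteristic function of the noise, and a window selected from the data attains it. For every non-Gaussian noise, a Gaussian window with a small ripple is strictly better than least squares, and we characterize the noise laws for which a positive definite window is. The Cram\'er--Rao bound is reached for symmetric noise under a mild condition, but not in general. There are log-concave noise laws for which the best window gains arbitrarily little over least squares, although least squares has arbitrarily small efficiency. This defect comes from the use of sample pairs: windows acting on triples remove it.
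\end{abstract}

\section{Introduction}

Minimum error entropy (MEE) is a method of information theoretical learning which fits a predictor by making the distribution of its errors as concentrated as possible \cite{ErdPri, Principe}. Concentration is usually measured by R\'enyi's entropy of order $2$, which for a density $p$ equals $-\log\int p^2$. Given a sample $\bz=\{(x_i,y_i)\}_{i=1}^m$ and a predictor $f$, the entropy of the errors $e_i=y_i-f(x_i)$ is estimated through Parzen windowing by
$$
-\log\frac{1}{m^2h}\sum_{i,j=1}^m G\left(\frac{(e_i-e_j)^2}{2h^2}\right),
$$
where $G$ is a windowing function and $h>0$ a scaling parameter. The usual argument for MEE is that entropy depends on the whole error distribution, so that it should improve on least squares when the noise is not Gaussian.

Hu, Fan, Wu and Zhou \cite{HFWZ} began the error analysis of this algorithm. They proved consistency and convergence rates for a wide class of windows when $h$ is large, by showing that the criterion is then close to a symmetrized least squares error. Later work treats small and fixed $h$ \cite{FHWZ}, weaker moment conditions \cite{HFW}, and a Shannon type criterion for deep networks \cite{KW}. These results concern rates. In the analysis of \cite{HFWZ} the window enters only through a bound on its derivatives, so all windows look alike. This suggests the question studied here. {\it What can MEE achieve with the best of all these windows?} In particular, can it always beat least squares for non-Gaussian noise, and can it match maximum likelihood?

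The main contribution of this paper is an exact formula for the optimal error constant, from which we deduce that the answer to the first of these two questions is yes and to the second is no. To our knowledge the optimization over all windows has not been carried out before, for MEE or for pairwise difference estimators in general.

The closest earlier work is in statistics. The asymptotic variance of a {\it given} pairwise difference estimator is classical \cite{HP, HCR}, and we claim no novelty for that formula. A single cosine window gives the functional least squares method of Chambers and Heathcote \cite{CH}, in which one frequency is tuned to the noise. Feng, Kao, Xu and Samworth \cite{FKXS} found the best convex loss of a single residual, and we borrow their use of score matching to choose a loss from data. Their optimum is efficient for log-concave noise, in contrast to what we find for pairs. By methods that are not pairwise, least squares can be beaten for every non-Gaussian noise \cite{CS} and the Cram\'er--Rao bound can be attained adaptively \cite{Bickel}; see also \cite{WTP} for Shannon's entropy.

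We work in the empirical risk minimization setting of \cite{HFWZ}. The sample is drawn independently from a probability measure $\rho$ on ${\mathcal X}\times\RR$, and $f_\rho(x)=\E(Y|X=x)$ is the regression function.

\begin{definition}
The MEE algorithm with window $G$, scaling parameter $h$ and hypothesis space $\HH$ is
\begin{equation}\label{alg}
f_\bz=\arg\max_{f\in\HH}\sum_{i\neq j}G\left(\frac{[(y_i-f(x_i))-(y_j-f(x_j))]^2}{2h^2}\right).
\end{equation}
\end{definition}

We have dropped the logarithm and the diagonal terms, which do not affect the solution. The criterion ignores additive constants, so the error is measured by $\Var[f_\bz(X)-f_\rho(X)]$, the variance being taken over $X$ only.

\section{Main Results on Optimal Windows and Efficiency}\label{main}

Throughout the paper we assume that
\begin{equation}\label{noise}
Y=f_\rho(X)+\eps,\qquad \eps\ \hbox{is independent of}\ X,\qquad \E|\eps|^q<\infty\ \hbox{for some}\ q>2,
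\end{equation}
and that $\eps$ has a density $p$. We write $\sigma^2=\E\eps^2$ and $\varphi(\xi)=\E e^{i\xi\eps}$. With $\eps'$ an independent copy of $\eps$, we put $Z=\eps-\eps'$. If $p$ is absolutely continuous, its score is $s=-p'/p$ and its Fisher information is $I=I(\eps)=\E s(\eps)^2$. Otherwise $I=\infty$. The hypothesis space is
\begin{equation}\label{hyp}
\HH=\{f_\theta=\theta\cdot\Phi:\ \theta\in\Theta\}.
\end{equation}
Here $\Theta\subset\RR^d$ is compact, $\Phi:{\mathcal X}\to\RR^d$ is bounded and continuous, the covariance matrix $\Sigma$ of $\Phi(X)$ is invertible, and $f_\rho-f_{\theta^*}$ is constant for some interior point $\theta^*$ of $\Theta$. A window is {\it admissible} if it satisfies the condition of \cite{HFWZ}:
\begin{equation}\label{window}
G\in C^2[0,\infty),\qquad G'_+(0)=-1,\qquad \sup_{t>0}\,(1+t)\left(|G'(t)|+|G''(t)|\right)<\infty.
\end{equation}
Let $\GG_0$ be the set of admissible windows that are nonnegative, infinitely differentiable and compactly supported.

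\begin{definition}
An estimator $f_\bz$ has {\rm error constant} $V$ if $m\,\Var[f_\bz(X)-f_\rho(X)]$ converges in distribution to $V\chi_d^2$ as $m\to\infty$.
\end{definition}

The least squares estimator with an intercept, whose slope we denote by $\theta_{ls}$, has error constant $\sigma^2$. When $I<\infty$ the Cram\'er--Rao bound is $1/I$, and it can be attained without knowing $p$ \cite{Bickel}. For MEE the role of $I$ is taken by the following quantity.

\begin{definition}
The {\rm phase information} $J$ of the noise is the infimum of $\E g(\eps)^2$ over all real functions $g\in L^2_p$ such that
\begin{equation}\label{phase}
\im\left\{\E\left[g(\eps)e^{i\xi\eps}\right]\overline{\varphi(\xi)}\right\}=\xi\,|\varphi(\xi)|^2,\qquad\forall\xi\in\RR.
\end{equation}
If there is no such function, $J=\infty$.
\end{definition}

Condition (\ref{phase}) says that replacing $p$ by $(1+tg)p$ changes the phase of $\varphi$ by $t\xi$ to first order, exactly as a translation by $t$ does. Nothing is required of the modulus. The value of $J$ does not change when a constant is added to the noise.

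For an admissible window, put $k_{G,h}(t)=-t\,G'(t^2/2h^2)$. For $k=k_{G,h}$ define
\begin{equation}\label{AQ}
\psi_k(e)=\E k(e-\eps'),\qquad A(k)=\E k'(Z),\qquad Q(k)=\E\psi_k(\eps)^2.
\end{equation}
The condition $A(k)>0$ means that $\theta^*$ is a nondegenerate local optimizer of the expected criterion. In that case we set $V(G,h)=Q(k)/A(k)^2$, and otherwise $V(G,h)=\infty$. By the {\it localized} version of an algorithm we mean the one that optimizes over the ball $|\theta-\theta_{ls}|\leq m^{-1/3}$. Since least squares is the limit $h=\infty$, this mirrors the practice of starting MEE with a large scaling parameter.

Our first result gives the optimal error constant. All statements of this section will be proved in Section \ref{proofs}.

\begin{theorem}\label{thm1}
Assume (\ref{noise}) and (\ref{hyp}).

(a) Let $G$ be admissible and $A(k_{G,h})>0$. Every consistent sequence of stationary points of the criterion in (\ref{alg}) has error constant $V(G,h)$. In particular $f_\bz$ does, whenever it is consistent.

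(b) For every $h>0$,
$$
\inf_{G\ {\rm admissible}}V(G,h)=\inf_{G\in\GG_0}V(G,h)=\frac1J .
$$
Moreover,
\begin{equation}\label{chain}
\frac1{\sigma^2}\leq 2I(\eps-\eps')\leq J\leq I(\eps).
\end{equation}

(c) There is a rule, not depending on $\rho$, which selects a window in $\GG_0$ from the first $\lceil\sqrt m\,\rceil$ observations such that localized MEE with this window and $h=1$, applied to the remaining observations, has error constant $1/J$.
\end{theorem}

Thus $J$ lies between the two sides of Stam's inequality $2I(\eps-\eps')\leq I(\eps)$ \cite{Stam}. The next two theorems compare $J$ with the two ends of (\ref{chain}). We call $G$ {\it positive definite} if $t\mapsto G(t^2/2)$ is a positive definite function on $\RR$. The Gaussian window $G(t)=e^{-t}$ is an example. Let
$$
\Lambda(\xi)=e^{\sigma^2\xi^2}|\varphi(\xi)|^2,\qquad \xi\geq0 .
$$

\begin{theorem}\label{thm2}
Assume (\ref{noise}) and (\ref{hyp}).

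(a) $J>1/\sigma^2$ if and only if the noise is not Gaussian. In that case there are $b\in\RR$ and $\omega,h>0$ such that
\begin{equation}\label{ripple}
G(t)=\frac{1+b\cos(\omega\sqrt{2t})}{1+b+b\omega^2}\,e^{-t}
\end{equation}
is positive, decreasing and admissible, and algorithm (\ref{alg}), without localization, has error constant strictly less than $\sigma^2$.

(b) There exist a positive definite admissible $G$ and $h>0$ with $V(G,h)<\sigma^2$ if and only if $\Lambda'(\xi)>0$ for some $\xi>0$. In that case the window in (a) can be chosen positive definite. If $\Lambda$ is nonincreasing and the noise is not Gaussian, then algorithm (\ref{alg}) with the Gaussian window has error constant strictly greater than $\sigma^2$ for every $h>0$.
\end{theorem}

\begin{remark}
If $\Lambda$ is nonincreasing, then $|\varphi(\xi)|\leq e^{-\sigma^2\xi^2/2}$, so $p$ extends to an entire function. Hence a positive definite window beats least squares whenever the density is not real analytic, for example whenever the noise is bounded.
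\end{remark}

\begin{theorem}\label{thm3}
(a) If $p$ is even and $\{\xi:\varphi(\xi)\neq0\}$ is dense, then $J=I$.

(b) Suppose that $\log p$ is Lipschitz on $\RR$, and let
$$
\KL(t)=\int p(x)\log\frac{p(x)}{p(x+t)}\,dx .
$$
If $J=I$, then $\KL(t)=\KL(-t)$ for all $t$. The converse holds when $\varphi$ has no zeros.

(c) For every $\eta>0$ there is a log-concave noise density with
$$
\sigma^2J\leq1+\eta\qquad\hbox{and}\qquad 1/\eta\leq\sigma^2I<\infty .
$$
There is also one with $\sigma^2J\leq1+\eta$ and $I=\infty$.
\end{theorem}

So MEE has no positive lower bound on its efficiency, even with the best window and even for log-concave noise. Our last theorem shows that the cause is the use of pairs. For $F\in C_c^\infty(\RR^2)$ consider the three-point criterion
\begin{equation}\label{triple}
\sum_{i,j,l\ {\rm distinct}}F(e_i-e_j,\,e_i-e_l),\qquad e_i=y_i-f_\theta(x_i).
\end{equation}

\begin{theorem}\label{thm4}
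Assume (\ref{noise}), (\ref{hyp}) and that $\{\xi:\varphi(\xi)\neq0\}$ is dense. For every $\eta>0$ there is $F\in C_c^\infty(\RR^2)$ such that the localized minimizer of (\ref{triple}) has error constant at most $1/I+\eta$.
\end{theorem}

The condition on $\varphi$ holds if $\E e^{c|\eps|}<\infty$ for some $c>0$, because $\varphi$ is then analytic. In particular it holds for every log-concave noise.

\begin{remark}\label{scope}
The bound $1/J$ is not confined to fixed windows. Proposition \ref{clt} below extends it to windows and scaling parameters that vary moderately with $m$. Its proof also shows that for every $m$, $G$ and $h$ with $A(k_{G,h})>0$, the sandwich covariance matrix of the MEE estimating equation is at least $\Sigma^{-1}/(mJ)$. We make no claim about degenerate optimizers, or about windows that change so fast with $m$ that the estimator cannot be linearized.
\end{remark}

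We illustrate the results with two examples. The first shows that non-Gaussian noise alone does not justify the customary windows.

\begin{example}\label{ex1}
Let
$$
p(x)=\frac{(x^2-9)^2+6}{72}\cdot\frac{e^{-x^2/2}}{\sqrt{2\pi}} .
$$
Then no positive definite window has $V(G,h)<\sigma^2$, and the Gaussian window is strictly worse than least squares for every $h$. A window of the form (\ref{ripple}) with $b<0$ is strictly better.
\end{example}

The second shows that symmetry is not necessary for efficiency.

\begin{example}\label{ex2}
Let $\eps$ be a centered gamma variable with shape $\kappa>2$. Then $J=I$ if and only if $\kappa\leq4$, and
$$
\frac JI=1-\frac{2(\kappa-4)}{(\kappa-3)(\kappa+2)},\qquad 4\leq\kappa\leq8 .
$$
\end{example}

\section{Technical Difficulties in Optimal Windowing and Novelties}

For a loss of a single residual the best influence function is the score, and one simply integrates it to get the loss. For MEE the influence function is proportional to the convolution $\psi_k=k*p$, where $k$ has to be odd. Deconvolving the score does not in general give an odd function, and $Q$ is not diagonal in the frequency variable. We therefore avoid solving for the best window and work with a dual problem. The Fourier transform was used for the consistency analysis of MEE in \cite{FHWZ}, and the duality below is modelled on Huber's variational description of Fisher information \cite[Section 4.4]{Huber}.

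We use the following fact repeatedly. For $g\in L^2_p$,
\begin{equation}\label{score}
\E\left[g(\eps)e^{i\xi\eps}\right]=i\xi\varphi(\xi)\ \ \hbox{for all}\ \xi\quad\Longleftrightarrow\quad I<\infty\ \hbox{and}\ g=s .
\end{equation}
Indeed, both sides say that the integrable function $-gp$ is the distributional derivative of $p$.

\subsection{Removing the constraints on the window}

The first difficulty is that windows do not form a linear space. Let $\KK$ be the linear space of odd $C^1$ functions with bounded derivative, and define $\psi_k$, $A$ and $Q$ on $\KK$ by (\ref{AQ}). By (\ref{window}), $\KK$ contains every $k_{G,h}$. It also contains $k(t)=t$, which corresponds to least squares. We write $k_n\Rightarrow k$ if $\sup_n\|k_n'\|_\infty<\infty$ and $k_n'\to k'$ almost everywhere.

\begin{lemma}\label{approx}
(a) If $k_n\Rightarrow k$ in $\KK$, then $A(k_n)\to A(k)$ and $\psi_{k_n}\to\psi_k$ in $L^2_p$.

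(b) For all $k\in\KK$ and $h>0$ there are $G_n\in\GG_0$ with $k_{G_n,h}\Rightarrow k$.
\end{lemma}

\begin{proof}
(a) We have $k_n\to k$ pointwise and $|k_n(t)|\leq C|t|$. Since $Z$ has a density and $\E(\psi_{k_n}-\psi_k)(\eps)^2\leq\E(k_n-k)(Z)^2$, dominated convergence gives both claims.

(b) Fix an even smooth function $0\leq\chi\leq1$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\widetilde k_n$ be the convolution of $k$ with an even mollifier of width $1/n$, and put
$$
k_n(t)=\chi(nt)\,t+\left(\chi(t/n)-\chi(nt)\right)\widetilde k_n(t).
$$
This function is odd, smooth, supported in $[-2n,2n]$, and equal to $t$ near $0$. As $|\widetilde k_n(t)|\leq\|k'\|_\infty|t|$ and $t\chi'(t)$ is bounded, $k_n\Rightarrow k$. Let $c_n=\int|k_n|$, choose $R_n\geq2n$ with $c_n/R_n^2\to0$, and set
$$
K_n(t)=\int_t^\infty k_n(u)\,du+c_n\chi(t/R_n),\qquad G_n(t)=h^{-2}K_n(h\sqrt{2t}).
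$$
Then $K_n$ is even, smooth, nonnegative, compactly supported, and equal to $K_n(0)-t^2/2$ near $0$. So $G_n\in\GG_0$ and $k_{G_n,h}=-K_n'\Rightarrow k$.
\end{proof}

\subsection{Duality and the phase}

The oddness of $k$ means that only sine waves are available as test functions. This is why only the imaginary part appears in (\ref{phase}).

\begin{lemma}\label{dual}
We have $J=\sup_{k\in\KK}\{2A(k)-Q(k)\}$, and (\ref{chain}) holds.
\end{lemma}

\begin{proof}
We first show that (\ref{phase}) is equivalent to
\begin{equation}\label{repr}
\E[g(\eps)\psi_k(\eps)]=A(k),\qquad\forall k\in\KK .
\end{equation}
For $k(t)=\sin\xi t$ we have $\psi_k(x)=\im\{e^{i\xi x}\overline{\varphi(\xi)}\}$ and $A(k)=\xi|\varphi(\xi)|^2$. So (\ref{phase}) is (\ref{repr}) for sine waves. An odd function in $C_c^\infty(\RR)$ is an integral of sine waves against a Schwartz function, so Fubini's theorem extends the identity to such functions. Lemma \ref{approx} extends it to $\KK$.

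Let $J_0$ be the supremum in the statement. If $g$ satisfies (\ref{repr}), then $2A(k)-Q(k)=\E[2g\psi_k-\psi_k^2]\leq\E g^2$. Hence $J_0\leq J$. If $J_0<\infty$, then replacing $k$ by its multiples gives $A(k)^2\leq J_0Q(k)$. So $\psi_k\mapsto A(k)$ is a well defined linear functional of norm at most $\sqrt{J_0}$ on a subspace of $L^2_p$. The Riesz representation theorem gives $g$ satisfying (\ref{repr}) with $\E g^2\leq J_0$. Thus $J=J_0$.

If $I<\infty$, the score satisfies (\ref{phase}) by (\ref{score}), so $J\leq I$. If $g$ satisfies (\ref{phase}), put $v(Z)=\frac12\E[g(\eps)-g(\eps')\,|\,Z]$. Then $\E[v(Z)e^{i\xi Z}]=i\xi|\varphi(\xi)|^2$. By (\ref{score}) applied to $Z$, we get $I(Z)=\E v(Z)^2\leq\frac12\E g^2$. Finally, $I(Z)\geq1/(2\sigma^2)$ is the Cram\'er--Rao inequality.
\end{proof}

The perturbations that leave the phase unchanged form the closed subspace
$$
\Nul=\left\{g\in L^2_p:\ \E[g(\eps)e^{i\xi\eps}]\,\overline{\varphi(\xi)}\in\RR\ \hbox{for all}\ \xi\right\}.
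$$
When $I<\infty$ the set of solutions of (\ref{phase}) is $s+\Nul$. Therefore
\begin{equation}\label{dist}
J={\rm dist}(s,\Nul)^2,\qquad\hbox{and}\qquad J=I\iff s\perp\Nul .
\end{equation}

\subsection{Moving information from one edge to the other}

The second difficulty is to bound $J$ from above when $I$ is large. Convolution with a symmetric law preserves the phase up to sign, a fact used for deconvolution in \cite{DH}. So if the noise has a symmetric component, we may stretch that component while translating it, and still satisfy (\ref{phase}). We stretch it so that its left end stays fixed and its right end moves twice as fast. For the noise below, moving the left end is expensive and moving the right end is cheap.

\begin{lemma}\label{edge}
Let $0<\tau\leq L$ and $1\leq\kappa\leq2$. Let $U$ be a standard normal variable conditioned on $[-L,L]$, with density $p_U$, and put $c_L=p_U(L)$. Let $T$ be an independent gamma variable with shape $\kappa$, scale $\tau$ and density $p_T$. Then $\eps=U+T$ satisfies
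\begin{equation}\label{Jbound}
\sqrt J\leq1+\sqrt{8c_L/\tau}.
\end{equation}
For fixed $\tau$ and $L$, its Fisher information is finite for $\kappa>1$, tends to infinity as $\kappa\downarrow1$, and is infinite for $\kappa=1$.
\end{lemma}

\begin{proof}
Let $\varphi_U$ and $\varphi_T$ be the characteristic functions of $U$ and $T$. Since $p_U'(x)=-xp_U(x)$ on $(-L,L)$, integration by parts gives $\E[Ue^{i\xi U}]=i\xi\varphi_U(\xi)-2ic_L\sin\xi L$. Define
$$
g_0(x)=\E[U\,|\,\eps=x],\qquad g_\pm(x)=c_L\frac{p_T(x\mp L)}{p(x)},\qquad x>-L .
$$
Then
\begin{align}
\E[(g_0+g_+-g_-)(\eps)e^{i\xi\eps}]&=i\xi\varphi(\xi),\label{e1}\\
\E[(g_0+2g_+)(\eps)e^{i\xi\eps}]&=i\xi\varphi(\xi)+2c_L\cos(\xi L)\varphi_T(\xi).\label{e2}
\end{align}
The product $\varphi_T\overline\varphi=\varphi_U|\varphi_T|^2$ is real. So by (\ref{e2}), $g_0+2g_+$ satisfies (\ref{phase}).

Clearly $\E g_0^2\leq\E U^2\leq1$. Since $\kappa\geq1$, we have $p_T(y+v)\geq e^{-v/\tau}p_T(y)$ for $y,v>0$. As $p_U\geq c_L$ on $[-L,L]$, it follows for $x>L$ that
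$$
p(x)\geq c_L\int_0^{2L}p_T(x-L+v)\,dv\geq\frac{c_L\tau}2\,p_T(x-L).
$$
Hence $\E g_+^2\leq2c_L/\tau$, and (\ref{Jbound}) follows.

By (\ref{e1}), $p$ is absolutely continuous with score $g_0+g_+-g_-$. The first two terms are bounded in $L^2_p$ uniformly in $\kappa$, so it remains to study
$$
\E g_-^2=c_L^2\int_0^\infty\frac{p_T(y)^2}{p(y-L)}\,dy,\qquad p(y-L)=\int_0^{2L}p_U(v-L)p_T(y-v)\,dv .
$$
For $y\geq\tau$ and $0\leq v\leq\tau/2$ we have $p_T(y-v)\geq p_T(y)/2$. Thus $p(y-L)\geq c_L\tau p_T(y)/4$, and this range contributes at most $4c_L/\tau$. For $0<y<\tau$, the functions $p_T(y)$ and $p(y-L)$ are comparable to $y^{\kappa-1}$ and $y^\kappa$, with constants depending only on $\tau$ and $L$. This range contributes an amount comparable to $\int_0^\tau y^{\kappa-2}dy$, which proves the last assertion.
\end{proof}

\subsection{Triples and Cauchy's equation}

A pair of residuals tests the frequencies $(\xi,-\xi)$, one $\xi$ at a time. A triple tests all $(\xi_1,\xi_2,\xi_3)$ with sum zero, and so links different frequencies. The same mechanism underlies the recovery of a function from its triple correlation \cite{YI}.

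For $F\in C_c^\infty(\RR^2)$, let $W(e_1,e_2,e_3)$ be the average of $F(e_1-e_2,e_1-e_3)$ over the six permutations of $(e_1,e_2,e_3)$. Put $\Psi_F(x)=\E\,\partial_1W(x,\eps_2,\eps_3)$, where $\eps_2,\eps_3$ are independent copies of $\eps$. Since $W$ is symmetric and $\sum_a\partial_aW=0$, we have $\E\Psi_F(\eps)=0$.

\begin{lemma}\label{three}
If $\Omega=\{\xi:\varphi(\xi)\neq0\}$ is dense, then $\sup_F\E[2\Psi_F'(\eps)-\Psi_F(\eps)^2]\geq I$.
\end{lemma}

\begin{proof}
We may suppose that the supremum $J_3$ is finite. As in Lemma \ref{dual}, there is $g$ in the closure of $\{\Psi_F\}$ with $\E g^2\leq J_3$ and $\E[g\Psi_F]=\E\Psi_F'$ for all $F$. In particular $\E g=0$.

Let $\xi_1+\xi_2+\xi_3=0$. Apply this identity to the real and imaginary parts of $\chi(u/n)\chi(v/n)e^{-i(\xi_2u+\xi_3v)}$ and let $n\to\infty$. By bounded convergence the identity holds for
$$
\Psi(x)=\frac i3\sum_{a=1}^3\xi_ae^{i\xi_ax}\prod_{b\neq a}\varphi(\xi_b).
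$$
Put $R(\xi)=\E[g(\eps)e^{i\xi\eps}]-i\xi\varphi(\xi)$, and $H(\xi)=\xi R(\xi)/\varphi(\xi)$ for $\xi\in\Omega$. When all three frequencies lie in $\Omega$, the identity reads $H(\xi_1)+H(\xi_2)+H(\xi_3)=0$. Taking $\xi_3=0$ shows that $H$ is odd. Hence
$$
H(\xi+\zeta)=H(\xi)+H(\zeta)\qquad\hbox{whenever}\ \xi,\zeta,\xi+\zeta\in\Omega .
$$
The set $\Omega$ is open and contains $0$, and $H(\zeta)=o(\zeta)$ as $\zeta\to0$ because $R(0)=0$. So $H'=0$ on $\Omega$.

Given $x\in\RR$, choose $\xi$ in the intersection of the dense open sets $\Omega$ and $x-\Omega$. For all $y\in\Omega$ close to $x$,
$$
H(y)=H(\xi)+H(y-\xi)=H(\xi)+H(x-\xi).
$$
Thus $H$ extends to a locally constant function on $\RR$, which must equal $H(0)=0$. By continuity $R=0$. Now (\ref{score}) gives $I=\E g^2\leq J_3$.
\end{proof}

\section{Sample Error Estimates}

In this section we connect $A$ and $Q$ with the error of the algorithm. The arguments follow the usual lines for U-statistics, but the window is allowed to depend on $m$. We use the following facts \cite{Hoeffding}. For a U-statistic of degree $r$ with symmetric square integrable kernel $w$, the variance is at most $r\E w^2/m$. The difference between the statistic and its projection $\E w+\frac rm\sum_i(\E[w|z_i]-\E w)$ is orthogonal to the projection and has second moment at most $C_r\E w^2/m^2$. We also use the law of large numbers for U-statistics with integrable kernels.

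Let $Z_{ij}=\eps_i-\eps_j$, $D_{ij}=\Phi(x_i)-\Phi(x_j)$ and $\widetilde\Phi=\Phi-\E\Phi(X)$. For $k\in\KK$ put $\ell(t)=\int_0^tk$ and
$$
\Er_\bz(\theta)=\frac1{2m(m-1)}\sum_{i\neq j}\ell\left(Z_{ij}-(\theta-\theta^*)\cdot D_{ij}\right).
$$
If $k$ is a positive multiple of $k_{G,h}$, minimizing $\Er_\bz$ over $\Theta$ is algorithm (\ref{alg}). Let $\Delta$ be the supremum of $|(\theta-\theta^*)\cdot(\Phi(x)-\Phi(x'))|$ over $\theta\in\Theta$ and $x,x'\in{\mathcal X}$.

\begin{lemma}\label{consist}
Fix $k\in\KK$. If $\E\ell(Z+u)>\E\ell(Z)$ for $0<|u|\leq\Delta$, then the minimizer of $\Er_\bz$ over $\Theta$ converges to $\theta^*$ in probability. The hypothesis holds if $\E k'(Z+u)>0$ for $|u|\leq\Delta$.
\end{lemma}

\begin{proof}
Since $Z_{12}$ is independent of $D_{12}$ and $\Sigma$ is invertible, $\theta^*$ is the only minimizer of the continuous function $\E\Er_\bz(\theta)$ on $\Theta$. The law of large numbers gives $\Er_\bz(\theta)\to\E\Er_\bz(\theta)$ for each $\theta$. The Lipschitz constant of $\Er_\bz$ on $\Theta$ is at most $C(1+m^{-2}\sum_{i,j}|Z_{ij}|)=O_P(1)$, so the convergence is uniform. This proves consistency. For the last statement, note that $u\mapsto\E\ell(Z+u)$ is even with second derivative $\E k'(Z+u)$.
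\end{proof}

\begin{prop}\label{clt}
Let $k_m\in\KK$ satisfy $A(k_m)=1$, $Q(k_m)\to V\in[0,\infty)$ and $B_m:=\|k_m'\|_\infty=m^{o(1)}$. Let $\delta_m\to0$ and $\sqrt m\,\delta_m\to\infty$, and suppose that
\begin{equation}\label{modulus}
\E\sup_{|u|\leq C\delta_m}|k_m'(Z+u)-k_m'(Z)|\to0,\qquad\forall C>0 .
\end{equation}
Form $\Er_\bz$ with $k=k_m$. Suppose that, with probability tending to one, $\theta_\bz$ is either

(i) a stationary point of $\Er_\bz$ with $|\theta_\bz-\theta^*|\leq2\delta_m$, or

(ii) a minimizer of $\Er_\bz$ over the ball $|\theta-\theta_{ls}|\leq\delta_m$.

\noindent Then $f_{\theta_\bz}$ has error constant $V$, and $V\geq1/J$.
\end{prop}

\begin{proof}
The vector $S=-\nabla\Er_\bz(\theta^*)$ is a U-statistic with the symmetric kernel $\frac12D_{12}k_m(Z_{12})$, which has mean zero and second moment $O(B_m^2)$. Hence
\begin{equation}\label{hajek}
S=\frac1m\sum_{i=1}^m\widetilde\Phi(x_i)\psi_{k_m}(\eps_i)+O_P(B_m/m).
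\end{equation}
The summands have covariance $Q(k_m)\Sigma$ and $q$th moments $O(B_m^q)$. As $m^{1-q/2}B_m^q\to0$, Lyapunov's theorem gives $\sqrt m\,S\to N(0,V\Sigma)$.

The Hessian $\nabla^2\Er_\bz(\theta^*)$ is a U-statistic with kernel $\frac12D_{12}D_{12}^Tk_m'(Z_{12})$. It has mean $\Sigma$, and its entries have variance $O(B_m^2/m)$. Together with (\ref{modulus}) and the boundedness of $\Phi$, this gives
\begin{equation}\label{hess}
\sup_{|\theta-\theta^*|\leq2\delta_m}\left\|\nabla^2\Er_\bz(\theta)-\Sigma\right\|\to0\quad\hbox{in probability}.
\end{equation}

In case (i), integrating the Hessian along the segment from $\theta^*$ to $\theta_\bz$ gives $S=(\Sigma+o_P(1))(\theta_\bz-\theta^*)$. So $\sqrt m(\theta_\bz-\theta^*)\to N(0,V\Sigma^{-1})$. The claim follows because $\Var[f_\theta(X)-f_\rho(X)]=(\theta-\theta^*)^T\Sigma(\theta-\theta^*)$.

In case (ii), let $\lambda$ be the least eigenvalue of $\Sigma$. With probability tending to one, $|\theta_{ls}-\theta^*|\leq\delta_m/2$ and, by (\ref{hess}),
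$$
0\geq\Er_\bz(\theta_\bz)-\Er_\bz(\theta^*)\geq-|S|\,|\theta_\bz-\theta^*|+\frac\lambda4|\theta_\bz-\theta^*|^2 .
$$
Thus $|\theta_\bz-\theta^*|\leq4|S|/\lambda=o_P(\delta_m)$. So $\theta_\bz$ is interior to the ball with probability tending to one, and case (i) applies.

Finally, Lemma \ref{dual} applied to multiples of $k_m$ gives $Q(k_m)\geq1/J$. Hence $V\geq1/J$. Since the remainder in (\ref{hajek}) is orthogonal to the sum, we also have $\Sigma^{-1}{\rm Cov}(S)\Sigma^{-1}\geq\Sigma^{-1}/(mJ)$ for every $m$, as stated in Remark \ref{scope}.
\end{proof}

\section{Proof of Main Results}\label{proofs}

We can now prove the statements of Section \ref{main}.

\begin{proof}[Proof of Theorem \ref{thm1}]
(a) Apply Proposition \ref{clt} to the fixed function $k_{G,h}/A(k_{G,h})$. Its derivative is bounded and continuous, so (\ref{modulus}) holds for every $\delta_m\to0$. Case (i) applies if $\delta_m$ decreases slowly enough. If $f_\bz$ is consistent, its parameter is interior to $\Theta$, and hence stationary, with probability tending to one.

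(b) Lemma \ref{dual}, applied to multiples of $k_{G,h}$, gives $V(G,h)\geq1/J$. By Lemmas \ref{approx} and \ref{dual}, the supremum of $2A(k_{G,h})-Q(k_{G,h})$ over $G\in\GG_0$ equals $J$. Whenever $2A-Q>0$ we have $A>0$ and
\begin{equation}\label{squeeze}
2A-Q\leq A^2/Q\leq J .
\end{equation}
So both infima equal $1/J$. The inequalities (\ref{chain}) are part of Lemma \ref{dual}.

(c) The set $\{k'_{G,1}:G\in\GG_0\}$ is separable in the uniform norm. Fix $G_1,G_2,\ldots\in\GG_0$ such that the derivatives of $k_j=k_{G_j,1}$ are dense in it. By Lemma \ref{approx}(a) and the proof of (b),
\begin{equation}\label{countable}
\sup_j\{2A(k_j)-Q(k_j)\}=J\qquad\hbox{for every noise law}.
\end{equation}

Let $n=\lceil\sqrt m\,\rceil$, and let $\hat e_1,\ldots,\hat e_n$ be the least squares residuals of the first $n$ observations. Let $\widehat A(k)$ be the average of $k'(\hat e_a-\hat e_b)$ over distinct $a,b$. Let $\widehat Q(k)$ be the average of $k(\hat e_a-\hat e_b)k(\hat e_a-\hat e_c)$ over distinct $a,b,c$. Select $\hat k$ by maximizing $2\widehat A(k_j)-\widehat Q(k_j)$ over the indices with
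$$
j\leq\log m,\qquad \|k_j\|_\infty+\|k_j'\|_\infty+\|k_j''\|_\infty\leq\log m .
$$
Each fixed index is a candidate for all large $m$.

Since $\Phi$ is bounded, $\max_{a,b}|\hat e_a-\hat e_b-Z_{ab}|=O_P(n^{-1/2})$. Replacing the residuals by the noise variables therefore changes $\widehat A$ and $\widehat Q$ by $O_P(n^{-1/2}\log^2m)$, uniformly over the candidates. After the replacement they are U-statistics with means $A(k_j)$ and $Q(k_j)$ and variances $O(n^{-1}\log^4m)$. By Chebyshev's inequality and a union bound, $2\widehat A-\widehat Q$ is uniformly consistent over the candidates. Then (\ref{countable}) shows that $2A(\hat k)-Q(\hat k)\to J$ in probability.

It follows that $A(\hat k)\geq1/(4\sigma^2)$ with probability tending to one. By (\ref{squeeze}), $Q(\hat k)/A(\hat k)^2\to1/J$ in probability. Every subsequence has a further subsequence along which these statements hold almost surely. Along it, the first two derivatives of $\hat k/A(\hat k)$ are $O(\log m)$, so (\ref{modulus}) holds for radii of order $m^{-1/3}$. The remaining $m-n$ observations are independent of $\hat k$. We apply case (ii) of Proposition \ref{clt} conditionally on $\hat k$, and remove the conditioning by dominated convergence. As $n=o(m)$, the error constant is $1/J$.
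\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
For $k\in\KK$ put $P(k)=\E[\eps\psi_k(\eps)]=\frac12\E[Zk(Z)]$. For $k(t)=\sin\xi t$ we have $P(k)=-\frac12(|\varphi|^2)'(\xi)$ and $A(k)=\xi|\varphi(\xi)|^2$. Therefore
\begin{equation}\label{sine}
P(\sin\xi\,\cdot)-\sigma^2A(\sin\xi\,\cdot)=-\tfrac12e^{-\sigma^2\xi^2}\Lambda'(\xi).
\end{equation}

(a) For Gaussian noise $I=1/\sigma^2$, so $J=1/\sigma^2$ by (\ref{chain}). Suppose the noise is not Gaussian. Cram\'er's theorem \cite{Cramer} states that if a sum of two independent variables is Gaussian, then so is each of them. Hence $Z$ is not Gaussian, $\Lambda$ is not constant, and $\Lambda'(\xi)\neq0$ for some $\xi>0$. For $k_\infty(t)=t+\tau\sin\xi t$, formula (\ref{sine}) gives
$$
Q(k_\infty)-\sigma^2A(k_\infty)^2=-\tau e^{-\sigma^2\xi^2}\Lambda'(\xi)+O(\tau^2).
$$
Fix $\tau$ with the sign of $\Lambda'(\xi)$, so small that this is negative and $|\tau|\xi\leq1/2$. Then $k_\infty'\geq1/2$. Let
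\begin{align*}
K_h(t)&=e^{-t^2/2h^2}\left(h^2+\frac\tau\xi\cos\xi t\right),\\
k_h(t)&=-K_h'(t)=e^{-t^2/2h^2}\left(k_\infty(t)+\frac{\tau t}{\xi h^2}\cos\xi t\right).
\end{align*}
For large $h$, $K_h$ is positive and $k_h(t)>0$ for $t>0$. Up to a positive factor, $K_h(t)$ equals $G(t^2/2h^2)$, where $G$ is given by (\ref{ripple}) with $b=\tau/(\xi h^2)$ and $\omega=\xi h$. This window is admissible, since $G'_+(0)=-1$ and $\cos(\omega\sqrt{2t})$ is an entire function of $t$ whose derivatives are bounded on $[0,\infty)$.

As $h\to\infty$, $k_h'$ stays uniformly bounded and converges to $k_\infty'$ locally uniformly. For large $h$ we therefore have $V(G,h)<\sigma^2$, by Lemma \ref{approx}(a), and $\E k_h'(Z+u)\geq1/4$ for all $|u|\leq\Delta$. Lemma \ref{consist} and Theorem \ref{thm1} finish the proof of (a).

(b) If $\Lambda'(\xi)>0$ for some $\xi>0$, we use this $\xi$ above. Then $\tau>0$, and $K_h$ is a product of positive definite functions.

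Conversely, suppose that $\Lambda'\leq0$ on $(0,\infty)$ and that $G$ is admissible and positive definite. By Bochner's theorem,
$$
h^2G(t^2/2h^2)=\int_{[0,\infty)}\cos\xi t\,d\nu(\xi)
$$
for a finite positive measure $\nu$. The left side is $C^2$, so $\nu$ has a finite second moment. Hence $k=k_{G,h}$ equals $\int\xi\sin(\xi\,\cdot)\,d\nu(\xi)$, and (\ref{sine}) gives
\begin{equation}\label{pd}
P(k)-\sigma^2A(k)=-\frac12\int\xi e^{-\sigma^2\xi^2}\Lambda'(\xi)\,d\nu(\xi)\geq0 .
\end{equation}
If $A(k)>0$, the Cauchy--Schwarz inequality yields $\sigma^2Q(k)\geq P(k)^2\geq\sigma^4A(k)^2$. So $V(G,h)\geq\sigma^2$.

For the Gaussian window $\nu$ has a positive density. Then $A(k)=\int\xi^2|\varphi|^2d\nu>0$, and
$$
\E\ell(Z+u)-\E\ell(Z)=\int(1-\cos\xi u)|\varphi(\xi)|^2d\nu(\xi)>0,\qquad u\neq0 .
$$
By Lemma \ref{consist} and Theorem \ref{thm1}(a), algorithm (\ref{alg}) has error constant $V(G,h)$. If the noise is not Gaussian, then $\Lambda$ is not constant, (\ref{pd}) is strict, and $V(G,h)>\sigma^2$.
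\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(a) Let $g$ satisfy (\ref{phase}). As $\varphi$ is real, $\E[g(\eps)\sin\xi\eps]=\xi\varphi(\xi)$ on a dense set, and by continuity everywhere. So the odd part of $g$ satisfies the left side of (\ref{score}). Since $p$ is even, this gives $I\leq\E g^2$. Thus $I\leq J$, and (\ref{chain}) gives equality.

(b) Here $s$ is bounded. The function $u(t)=\E s(\eps+t)$ is continuous and $\KL(t)=\int_0^tu$. So $\KL$ is even if and only if $u$ is odd. The bounded function
$$
g_t(x)=\frac{p(x-t)+p(x+t)}{p(x)}
$$
satisfies $\E[g_t(\eps)e^{i\xi\eps}]=2\cos(\xi t)\varphi(\xi)$, so it lies in $\Nul$. Also $\E[sg_t]=u(t)+u(-t)$. By (\ref{dist}), $J=I$ forces $u$ to be odd.

Conversely, let $u$ be odd and $g\in\Nul$. The real signed measure $\mu(B)=\E[g(\eps){\bf 1}_B(Z)]$ has a real Fourier transform, so it is symmetric. The function $v(t)=\E[g(\eps)s(\eps+t)]$ is bounded and continuous. Let $p_Z$ be the even density of $Z$, and $\eps''$ a third independent copy of the noise. Then
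$$
(v*p_Z)(t)=\E[g(\eps)s(\eps''+t+\eps-\eps')]=\int u(t+z)\,d\mu(z),
$$
which is odd in $t$. So the even part $v_e$ of $v$ satisfies $v_e*p_Z=0$. Wiener's theorem \cite[Chapter 9]{Rudin} states that the translates of an integrable function span a dense subspace of $L^1(\RR)$ if its Fourier transform has no zeros. It applies to $p_Z$, whose transform is $|\varphi|^2$. Hence $v_e=0$ and $\E[gs]=v_e(0)=0$. By (\ref{dist}), $J=I$.

(c) Take the noise of Lemma \ref{edge} and center it. Its density is a convolution of log-concave densities, so it is log-concave. We have $\tau^2\leq\sigma^2\leq1+2\tau^2$, and thus
$$
\sigma^2J\leq(1+2\tau^2)\left(1+\sqrt{8c_L/\tau}\right)^2,\qquad1\leq\kappa\leq2 .
$$
Since $c_L\to0$ as $L\to\infty$, we can make this at most $1+\eta$ by choosing first $\tau$ small and then $L$ large. Taking $\kappa>1$ close to $1$ gives the first density, and $\kappa=1$ gives the second.
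\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
By Lemma \ref{three} and the first inequality in (\ref{squeeze}), we can choose $F$ with $\E\Psi_F'>0$ and $\E\Psi_F^2/(\E\Psi_F')^2\leq1/I+\eta$. Rescale it so that $\E\Psi_F'=1$. Criterion (\ref{triple}) is a positive multiple of the U-statistic with kernel $\frac13W(e_1,e_2,e_3)$.

As $W$ is translation invariant, we may replace $\Phi$ by $\widetilde\Phi$. The negative gradient at $\theta^*$ has kernel $\frac13\sum_a\widetilde\Phi(x_a)\partial_aW(\eps_1,\eps_2,\eps_3)$. Its projection is $\frac1m\sum_i\widetilde\Phi(x_i)\Psi_F(\eps_i)$. The Hessian at $\theta^*$ has kernel $\frac13\sum_{a,b}\widetilde\Phi(x_a)\widetilde\Phi(x_b)^T\partial_a\partial_bW$. The terms with $a\neq b$ have mean zero, so its mean is $\Sigma\,\E\Psi_F'=\Sigma$.

All derivatives of $W$ are bounded. Hence (\ref{hajek}) and (\ref{hess}) hold with $\Psi_F$ in place of $\psi_{k_m}$, $B_m=1$ and $\delta_m=m^{-1/3}$. The arguments for cases (ii) and (i) of Proposition \ref{clt} use only these two facts, and give the error constant $\E\Psi_F^2$.
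\end{proof}

\begin{proof}[Proof of Example \ref{ex1}]
The polynomial factor equals $1-\frac16(x^2-1)+\frac1{72}(x^4-6x^2+3)$. From the Fourier transforms of Hermite polynomials times the Gaussian density, $\varphi(\xi)=(1+\xi^2/6+\xi^4/72)e^{-\xi^2/2}$. So $p$ is a density and $\sigma^2=2/3$. With $u=\xi^2/6$ we get $\sqrt{\Lambda(\xi)}=(1+u+u^2/2)e^{-u}$, whose derivative in $u$ is $-u^2e^{-u}/2$. Thus $\Lambda'<0$ on $(0,\infty)$, and the claims follow from Theorem \ref{thm2} and its proof.
\end{proof}

\begin{proof}[Proof of Example \ref{ex2}]
The ratio $J/I$ is invariant under translation and scaling, so we take $p(x)=x^{\kappa-1}e^{-x}/\Gamma(\kappa)$ on $(0,\infty)$. Then $\varphi(\xi)=(1-i\xi)^{-\kappa}$. We claim that
\begin{equation}\label{span}
\Nul={\rm span}\{p^{(2j)}/p:\ 0\leq4j<\kappa\}.
\end{equation}
Each listed function is in $L^2_p$, and $p^{(2j)}$ has Fourier transform $(-\xi^2)^j\varphi(\xi)$. So these functions belong to $\Nul$.

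Conversely, let $0\neq g\in\Nul$ and put $M(z)=(1-iz)^\kappa\int_0^\infty g(x)p(x)e^{izx}dx$. This function is analytic in the upper half plane, continuous on its closure, real on $\RR$, and $O((1+|z|)^\kappa)$. By Schwarz reflection and Liouville's theorem it is a real polynomial. It is even, because $M(-\xi)=\overline{M(\xi)}$. Its degree $2n$ is less than $\kappa$ by the Riemann--Lebesgue lemma. So $g$ is a combination of the $p^{(2j)}/p$ with $j\leq n$, and behaves like a nonzero multiple of $x^{-2n}$ near $0$. Square integrability forces $4n<\kappa$, which proves (\ref{span}).

For $\kappa\leq4$ the space $\Nul$ consists of constants, so $J=I$ by (\ref{dist}). For $\kappa>4$, put $g=p''/p=(\kappa-1)(\kappa-2)x^{-2}-2(\kappa-1)x^{-1}+1$, and recall that $s=1-(\kappa-1)/x$. Both have mean zero. Using $\int x^{-j}p(x)\,dx=\Gamma(\kappa-j)/\Gamma(\kappa)$, we find
$$
I=\frac1{\kappa-2},\qquad\E[sg]=\frac{-2}{(\kappa-2)(\kappa-3)},\qquad\E g^2=\frac{2(\kappa+2)}{(\kappa-2)(\kappa-3)(\kappa-4)} .
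$$
So $J<I$. For $\kappa\leq8$ we have $\Nul={\rm span}\{1,g\}$, and $J=I-(\E[sg])^2/\E g^2$ gives the stated formula.
\end{proof}

\section{Conclusion and Discussion}

We have found the best error constant that the MEE algorithm of order $2$ can reach through the choice of its window. The belief that MEE improves on least squares for non-Gaussian noise is correct when the window is free, and it fails for some noise laws when the window must be positive definite. For skewed noise, even the best window may use almost none of the information that least squares leaves unused.

This loss is related to a form of robustness. Suppose the noise is the sum of a fixed component and an independent symmetric one whose law depends on the input. Then $\eps-\eps'$ is symmetric given $(X,X')$, so $f_\rho$ is a stationary point of the expected criterion for every window. MEE ignores such perturbations, and (\ref{dist}) shows that it also ignores the part of the score lying in directions that preserve the phase.

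Several questions remain. Can the constant $1/J$ be approached without localization on an arbitrarily large hypothesis space? The Parzen estimate of R\'enyi's entropy of order $3$ leads to (\ref{triple}) with $F$ of product form; do such $F$ suffice in Theorem \ref{thm4}? Does $J$ also govern the sharp constants for infinite dimensional hypothesis spaces of the kind considered in \cite{HFWZ}?

\begin{table}[ht]
\caption{NOTATIONS}
\begin{center}
\begin{tabular}{|l|l|}
\hline
notation & meaning\\ \hline
$p,\ \varphi,\ \sigma^2$ & density, characteristic function and variance of the noise $\eps$\\ \hline
$Z$ & difference of two independent copies of the noise\\ \hline
$s,\ I$ & score and Fisher information\\ \hline
$J$ & phase information, defined through (\ref{phase})\\ \hline
$G,\ h$ & windowing function and scaling parameter\\ \hline
$\GG_0$ & nonnegative smooth admissible windows of compact support\\ \hline
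$k_{G,h}$ & the function $-tG'(t^2/2h^2)$\\ \hline
$\KK$ & odd $C^1$ functions with bounded derivative\\ \hline
$\psi_k,\ A,\ Q$ & quantities defined in (\ref{AQ})\\ \hline
$V(G,h)$ & error constant $Q/A^2$ of a window\\ \hline
$\Lambda$ & the function $e^{\sigma^2\xi^2}|\varphi(\xi)|^2$\\ \hline
$\Nul$ & perturbations of $p$ that preserve the phase of $\varphi$\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{thebibliography}{99}

\bibitem{Bickel} P. J. Bickel, On adaptive estimation, {\it Ann. Statist.} 10 (1982), 647--671.

\bibitem{CH} R. L. Chambers and C. R. Heathcote, On the estimation of slope and the identification of outliers in linear regression, {\it Biometrika} 68 (1981), 21--33.

\bibitem{CS} H. Chernoff and I. R. Savage, Asymptotic normality and efficiency of certain nonparametric test statistics, {\it Ann. Math. Statist.} 29 (1958), 972--994.

\bibitem{Cramer} H. Cram\'er, \"Uber eine Eigenschaft der normalen Verteilungsfunktion, {\it Math. Z.} 41 (1936), 405--414.

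\bibitem{DH} A. Delaigle and P. Hall, Methodology for non-parametric deconvolution when the error distribution is unknown, {\it J. R. Stat. Soc. Ser. B} 78 (2016), 231--252.

\bibitem{ErdPri} D. Erdogmus and J. C. Principe, An error-entropy minimization algorithm for supervised training of nonlinear adaptive systems, {\it IEEE Trans. Signal Process.} 50 (2002), 1780--1786.

\bibitem{FHWZ} J. Fan, T. Hu, Q. Wu and D.-X. Zhou, Consistency analysis of an empirical minimum error entropy algorithm, {\it Appl. Comput. Harmon. Anal.} 41 (2016), 164--189.

\bibitem{FKXS} O. Y. Feng, Y.-C. Kao, M. Xu and R. J. Samworth, Optimal convex $M$-estimation via score matching, arXiv:2403.16688.

\bibitem{Hoeffding} W. Hoeffding, A class of statistics with asymptotically normal distribution, {\it Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem{HP} B. E. Honor\'e and J. L. Powell, Pairwise difference estimators of censored and truncated regression models, {\it J. Econometrics} 64 (1994), 241--278.

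\bibitem{HCR} O. H\"ossjer, C. Croux and P. J. Rousseeuw, Asymptotics of generalized S-estimators, {\it J. Multivariate Anal.} 51 (1994), 148--177.

\bibitem{HFWZ} T. Hu, J. Fan, Q. Wu and D.-X. Zhou, Learning theory approach to minimum error entropy criterion, {\it J. Mach. Learn. Res.} 14 (2013), 377--397; arXiv:1208.0848.

\bibitem{HFW} S. Huang, Y. Feng and Q. Wu, Learning theory of minimum error entropy under weak moment conditions, {\it Anal. Appl.} 20 (2022), 121--139.

\bibitem{Huber} P. J. Huber, {\it Robust Statistics}, Wiley, 1981.

\bibitem{KW} W. Kengne and M. Wade, Deep regression learning from dependent observations with minimum error entropy principle, arXiv:2603.11138.

\bibitem{Principe} J. C. Principe, {\it Information Theoretic Learning: Renyi's Entropy and Kernel Perspectives}, Springer, 2010.

\bibitem{Rudin} W. Rudin, {\it Functional Analysis}, second edition, McGraw-Hill, 1991.

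\bibitem{Stam} A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, {\it Inform. Control} 2 (1959), 101--112.

\bibitem{WTP} E. Wolsztynski, E. Thierry and L. Pronzato, Minimum-entropy estimation in semi-parametric models, {\it Signal Process.} 85 (2005), 937--949.

\bibitem{YI} J. I. Yellott and G. J. Iverson, Uniqueness properties of higher-order autocorrelation functions, {\it J. Opt. Soc. Amer. A} 9 (1992), 388--404.

\end{thebibliography}

\end{document}
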